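# Similarity-Based Federated Gradient Boosting Can Diverge on I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

SimFL (Li, Wen, and He 2020) trains gradient boosting decision trees across $M$ parties. It adds the gradient of each remote instance to a similar local instance, found once by hashing. Its analysis bounds the error of a single tree. We show that this bound cannot be extended to a convergence guarantee. We assume the squared loss, i.i.d. uniform features, a sufficiently large constant $M$ and sufficiently many instances per party, and we average the loss over the random choices in the trees.

First, let one party build all trees, either as random stumps or as fully grown, unregularized greedy trees on one random feature. With probability $1-\epsilon$, at least $(1/2-\epsilon)M$ choices of that party make the loss grow exponentially, for every learning rate and almost all labels. The required $M$ does not depend on the hash, so more accurate hashing does not help. Second, let the parties take turns building random trees of any depth. For almost every regularization parameter, training diverges with probability at least $1/2-\epsilon$. The cause is the random breaking of ties between instances with equal hash values. For the fully grown trees, sharing each gradient equally among the tied instances makes the mean model converge.

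## 1 Introduction

In horizontal federated learning, several parties hold different records with the same features and want a common model without exchanging the records. Gradient Boosting Decision Trees (GBDTs) are a standard model for such data (Chen and Guestrin 2016). Li, Wen, and He (2020) proposed an economical way to train them, called SimFL. Locality-sensitive hashing (LSH) assigns each remote instance a similar local instance, which we call its *proxy*. A party then builds trees on its own instances, using gradients summed over the proxies. This step is called Weighted Gradient Boosting (WGB).

Their Theorem 2 assumes uniform features and random splits, and bounds the difference between the WGB objective and the pooled objective for one tree. The bound is small when instances are close to their proxies. It leaves two questions open.

*Accumulation:* The bound contains the largest current gradient as a factor. The same proxies serve every tree, so errors may feed back into the gradients. Can the bound be extended to a whole training run?

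*Hash quality:* If not, is it enough to make the hash more accurate?

We answer both questions negatively, for the squared loss, i.i.d. uniform features, and enough parties and instances. Theorem 1 treats a single party that builds trees which each split on one feature. With probability close to one, at least a $1/2-\epsilon$ fraction of the parties diverge when given this role. The number of parties needed is independent of the hash. For fully grown greedy trees on one random feature, the blow-up takes only $O(\eta^{-1}M\log N)$ trees, where $\eta\le1$ is the learning rate and $N$ is the number of instances. Theorem 2 and Corollary 1 treat parties that take turns, with random trees of any depth. Theorem 3 shows, for the fully grown trees, that a change in the treatment of ties restores convergence of the mean model.

To our knowledge, neither convergence nor divergence of WGB has been proved before. Shen et al. (2021) prove convergence of a different federated boosting method. Zozoulenko et al. (2026) give a divergent example for Newton boosting with a non-quadratic loss. Viewing squared-loss boosting as a linear iteration goes back to Bühlmann and Yu (2003). The closest phenomenon is known from tomography, where replacing a transpose by an approximation can make an iteration diverge (Zeng and Gullberg 2000; Lorenz, Rose, and Schöpfer 2018; Dong et al. 2019). Those works relate convergence to the spectrum of the iteration matrix. Our task is to prove that the random matrix produced by SimFL has a bad eigenvalue.

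Spectra of sparse non-symmetric matrices have been studied for i.i.d. entries (Sah, Sahasrabudhe, and Sawhney 2023; Coste and Zhu 2026) and for regular digraphs (He and Huang 2026). Our matrices are of neither kind, so we give a direct argument about the sign of a determinant. It borrows the reshuffling of two rows from Cook (2017), decoupling by Cauchy–Schwarz from Costello, Tao, and Vu (2006), and the combination of expansion with anti-concentration from Costello and Vu (2008).

## 2 Preliminaries

**Locality-Sensitive Hashing.** SimFL uses $L$ functions of the form $x\mapsto\lfloor(\mathbf a\cdot x+b)/r\rfloor$ (Datar et al. 2004). We regard them as fixed and call them *the hash*. A *bucket* is a set of points on which all $L$ values agree. The cube $[0,1]^d$ splits into finitely many convex buckets, and we ignore those of volume zero.

**Weighted Gradient Boosting.** Party $m$ owns the instances $(x_i,y_i)$ with $i\in\mathcal I_m$. For $i\notin\mathcal I_m$, the proxy $\pi_m(i)\in\mathcal I_m$ is the instance that shares the most hash values with $x_i$. Ties are broken uniformly and independently, once, before training. Thus, if the bucket of $x_i$ contains instances of party $m$, then $\pi_m(i)$ is uniform among them. For $q\in\mathcal I_m$, put $\pi_m(q)=q$. The *cell* of $q$ is $\pi_m^{-1}(q)$, and its members other than $q$ are *remote*.

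We use the squared loss and start from the model $f^0=0$. The gradients are $g_i=f(x_i)-y_i$, and all second derivatives are 1. Let $S_m$ be the matrix with entries $(S_m)_{qi}=\mathbf 1[\pi_m(i)=q]$. The weighted gradients are $G=S_mg$ and $H=S_m\mathbf 1$.

The party that builds a tree is its *host*. If $R(x)$ is the leaf containing $x$, the update is

$$
f(x)\leftarrow f(x)-\eta\,\frac{G(R(x))}{H(R(x))+\lambda}.
$$

Here $G(R)$ and $H(R)$ are sums over the host instances in $R$, $\eta>0$ is the learning rate, and $\lambda\ge0$ is the regularization parameter. A leaf without host instances gets the value zero.

**Two Inequalities.** For a real random variable $X$, let $Q(X,\ell)=\sup_u\Pr(u\le X\le u+\ell)$. Rogozin (1961) proved that, for independent $X_i$ and $0<\ell\le t$,

$$
Q\Big(\sum_iX_i,\,t\Big)\le\frac{C_0\,t}{\ell\,\sqrt{\sum_i\big(1-Q(X_i,\ell)\big)}},\tag{1}
$$

where $C_0$ is an absolute constant. McDiarmid (1989) proved the following. If a function of $k$ independent variables changes by at most $c$ when one variable changes, then each of its tails at distance $t$ from the mean has probability at most $\exp(-2t^2/(kc^2))$.

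## 3 Problem Statement

There are $M$ parties and $N$ instances. In the *uniform model*, each party has $n$ instances and all feature vectors are i.i.d. uniform on $[0,1]^d$. The labels are arbitrary.

**Tree model.** The host draws the partition of each tree independently, from a distribution that depends at most on its own feature vectors. We call such trees *label-free*.

A *one-feature model* is a label-free distribution in which each tree splits on a single feature, at midpoints between consecutive host values, and every such midpoint has positive probability. Two examples matter most.

- **(a) Random stumps.** One of the $d(n-1)$ midpoints is chosen uniformly. This is the depth-one case of the random splits analyzed by Li, Wen, and He.
- **(b) Fully grown greedy trees.** One feature is chosen uniformly. With no regularization and no depth limit, the tree is grown by the usual greedy rule until no split has positive gain.

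In (b), a leaf has no split of positive gain only if $G_q/H_q$ is constant on it. The fitted function is therefore the one obtained by splitting at all midpoints, so (b) is a one-feature model with $\lambda=0$.

**Schedules.** We consider a *single host* that builds every tree, and the *round-robin* schedule, in which parties $1,\dots,M$ repeatedly build one tree each.

Let $g^t$ be the gradient vector after $t$ trees. Let $\bar g^t$ be its mean over the trees, with the data and proxies fixed.

**Definition 1 (Divergence).** Training *diverges* if $\|\bar g^t\|\to\infty$ for every label vector outside some hyperplane.

By Jensen's inequality, divergence makes the expected training loss tend to infinity. In contrast, ordinary boosting on local or pooled data never increases its training loss when $\eta\le2$.

**Problem definition.** We want lower bounds on the probability, over the features and the tie-breaking, that training diverges.

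## 4 The Twin-Swap Framework

**An Overview.** Two instances of one party are *twins* if they lie in the same bucket and have cells of equal size. A *swap* exchanges the remote members of their cells. It preserves $H$, and the tie-breaking is equally likely to produce either assignment. We show that a random swap almost always turns a certain positive determinant into a non-positive one. The determinant is then non-positive about half of the time or more, and this forces divergence.

For an example, take model (b) with $d=1$ and two host instances that are twins. Suppose that each cell has two remote members, both lying in the leaf of the other twin. One tree changes $G$ by $-\eta BG$, where $B=\frac13\begin{pmatrix}1&2\\2&1\end{pmatrix}$ has the eigenvalue $-1/3$. After the swap, $B$ is the identity. The work below shows that a swap still controls the sign when the data are large and random.

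### 4.1 The Mean Update

For $q\in\mathcal I_m$, define

$$
K_m(x,q)=\mathbb E\left[\frac{\mathbf 1[x_q\in R(x)]}{H(R(x))+\lambda}\right],
$$

where the expectation is over the tree. We also write $K_m$ for the matrix $(K_m(x_i,q))_{i,q}$. It depends on the proxies only through $H$. A tree built by party $m$ gives

$$
\bar g^{t+1}=(I-\eta K_mS_m)\,\bar g^t.
$$

**Lemma 1.** *Let $S$ and $K$ be matrices with $KS$ square, and let $K$ be injective on $W=\operatorname{range}S$. Suppose that $\det\big((sI+SK)|_W\big)\le0$ for some $s\ge0$. Then, for every $\eta>0$, we have $\|(I-\eta KS)^tg\|\to\infty$ for all $g$ outside a hyperplane. If $s>0$, there is a unit vector $\omega$ with $\|(I-\eta KS)^tg\|\ge(1+\eta s)^t|\omega\cdot g|$ for all $g$ and $t$.*

### 4.2 Resampling One Row

A swap would negate the determinant exactly if the twins' own contributions to their rows were equal. The next lemma shows when their difference $c$ is negligible.

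**Lemma 2.** *Let $A$ be a random square matrix with a distinguished row $a$. Let a $\sigma$-field $\mathcal F$ determine the other rows, a row vector $c$ and a column vector $b$. Let $a'$ be a conditionally independent copy of $a$ given $\mathcal F$. Write $v=A^{-1}b$, and let $A[c]$ be $A$ with $a$ replaced by $c$. If*

$$
\Pr\big(A\text{ is invertible and }|(a'-a)v|\le4|cv|\big)\le\rho,
$$

*then*

$$
\Pr\big(0<|\det A|\le2|\det A[c]|\big)\le\sqrt{2\rho}.
$$

We apply the lemma so that $v$ does not depend on which twins were chosen. Then $cv$ is essentially a difference of two typical values of a fixed function, whereas $a'v$ is a fresh sum of about $M$ such values. The sum is usually much larger. Both lemmas are proved in Appendix A.

## 5 Theoretical Analysis

### 5.1 A Single Host

**Theorem 1.** *For every $d\ge1$ and $\epsilon\in(0,1/2)$ there is an $M_0$, polynomial in $d/\epsilon$, with the following property. Fix $M\ge M_0$, a hash and a one-feature model. In the uniform model with $n$ large enough, with probability at least $1-\epsilon$, at least $(1/2-\epsilon)M$ parties diverge as the single host, for every $\eta>0$.*

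*In models (a) and (b), these parties can be chosen so that each has a unit vector $\omega$ with*

$$
\|\bar g^t\|\ge(1+\eta s)^t\,|\omega\cdot y|\qquad\text{for all }y,\ t\text{ and }\eta,
$$

*where $s=\dfrac1{dn(N+2\lambda)}$ in (a) and $s=\dfrac1{2M}$ in (b).*

The proof is in Appendix B. The threshold $M_0$ does not depend on the hash. The theorem thus covers $L<d$, which is the privacy condition of SimFL. It also covers $L\ge d$ with a small window $r$, which can bring every instance as close to its proxy as we wish. In that case the per-tree error bound is an arbitrarily small fraction of its trivial value, and training still diverges.

Suppose the labels contain independent noise of variance $\sigma^2$. In model (b), the expected mean squared error after $t$ trees is then at least

$$
\frac{\sigma^2}{N}\Big(1+\frac{\eta}{2M}\Big)^{2t}.
$$

For fixed $\sigma>0$ and $\eta\le1$, this exceeds any fixed power of $N$ after $O(\eta^{-1}M\log N)$ trees. The test error diverges too, because the mean model is constant on the boxes of a fixed finite grid.

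The divergence is not caused by rare sequences of trees. In model (b) with $d=1$, the trees are not random at all. In general, fix $\tau$, put $t=\lfloor\tau/\eta\rfloor$ and let $\eta\to0$. Then $g^t-\bar g^t$ is a sum of $t$ martingale differences of norm $O(\eta)$, so $g^t\to e^{-\tau K_mS_m}g^0$ in probability. By the proof of Lemma 1, this limit is unbounded in $\tau$.

### 5.2 Hosts That Take Turns

For the round-robin schedule we need no assumption on depth or dimension. Let $\mathcal K=[K_1\,|\cdots|\,K_M]$, an $N\times N$ matrix.

**Theorem 2.** *For every $\epsilon>0$ there is an $M_1$ such that, for every $M\ge M_1$ and all large enough $k$, the following holds. Fix feature vectors such that every occupied bucket contains instances of all parties, and some bucket contains between $k$ and $2k$ instances of each party. Fix any label-free tree distributions, any $\lambda\ge0$ and any $\eta>0$. With probability at least $1/2-\epsilon$ over the tie-breaking, either $\mathcal K$ is singular or round-robin training diverges.*

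For ordinary random trees, the first alternative can be removed.

**Corollary 1.** *Fix $\epsilon>0$, $d\ge1$, a hash and a depth $D\ge1$. Let each node split a uniformly chosen feature at a uniform point of its range. Consider the uniform model with $M$ large enough in terms of $\epsilon$, and then $n$ large enough. For every $\eta>0$ and almost every $\lambda>0$, round-robin training diverges with probability at least $1/2-\epsilon$.*

Both results are proved in Appendix C.

### 5.3 Sharing Ties Equally

Consider the following change. If a bucket contains $k$ host instances, each remote instance $i$ in it adds $g_i/k$ to $G_q$ and $1/k$ to $H_q$ for all $k$ of them. The messages have the same size as before.

**Theorem 3.** *Fix $d$, $M$, a hash and a single host, and use trees of type (b) with equal sharing. In the uniform model, with probability tending to one as $n\to\infty$, the mean model converges geometrically for all labels and all $\eta\in(0,1]$.*

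The proof is in Appendix D. For these trees, the divergence in Theorem 1 is therefore due to the frozen random tie-breaking.

## 6 Conclusions

The per-tree error bound for SimFL cannot be upgraded to a convergence theorem, even for identically distributed parties and arbitrarily accurate hashing. The obstruction is a symmetry of the preprocessing stage, which makes a divergent assignment of proxies at least about as likely as any other outcome.

Our results need a large constant number of parties, and we have not optimized that constant. They do not cover greedy selection among several features, the logistic loss, or exact nearest neighbors without ties. They also do not contradict the good accuracy reported for 500 trees of bounded depth. We do not know whether the probability $1/2$ can be raised to $1$.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The polynomial $u\mapsto\det((uI+SK)|_W)$ is monic and is non-positive at $s$. Hence $SKG=\mu G$ for some nonzero $G\in W$ and some real $\mu\le-s$. Put $B=KS$, and note that $KG\ne0$.

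If $\mu<0$, then $KG$ is an eigenvector of $B$ with eigenvalue $\mu$. A real unit left eigenvector $\omega$ satisfies

$$
\omega^\top(I-\eta B)^tg=(1-\eta\mu)^t\,\omega^\top g,
$$

which gives both claims.

If $\mu=0$, write $G=Sz$. Then $Bz\ne0$ and $B^2z=0$, so $\operatorname{rank}B^2<\operatorname{rank}B$. Choose $\omega$ with $\omega^\top B\ne0$ and $\omega^\top B^2=0$. Then

$$
\omega^\top(I-\eta B)^tg=\omega^\top g-t\eta\,\omega^\top Bg,
$$

whose modulus tends to infinity unless $\omega^\top Bg=0$. ∎

**Proof of Lemma 2.** Let $E$ be the event in the conclusion. Let $A'$, $v'$ and $E'$ be defined with $a'$ in place of $a$. By conditional independence and Cauchy–Schwarz,

$$
\Pr(E)^2\le\mathbb E\big[\Pr(E\mid\mathcal F)^2\big]=\Pr(E\cap E').
$$

The rows $a$ and $a'$ are exchangeable. So, by the hypothesis, it suffices to show that $E\cap E'$ is incompatible with the two inequalities

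$$
4|cv|<|(a-a')v|,\qquad4|cv'|<|(a-a')v'|.
$$

Suppose all of these hold, and put $w=v'-v$. The other rows annihilate $w$. Since $av=a'v'$, we have $aw=(a-a')v'$ and $a'w=(a-a')v$. In particular $w\ne0$.

The other rows are linearly independent, so there is a $\kappa\ne0$ with $\det A[z]=\kappa\,zw$ for every row vector $z$. The events $E$ and $E'$ therefore give $|aw|\le2|cw|$ and $|a'w|\le2|cw|$. Hence

$$
|cw|\le|cv|+|cv'|<\tfrac14\big(|a'w|+|aw|\big)\le|cw|,
$$

a contradiction. ∎

## Appendix B: Proof of Theorem 1

Fix $0<\delta<1/(d+1)$ and $M\ge\delta^{-3}$. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $n\to\infty$. Fix a host, drop the index $m$, and write $z_1,\dots,z_n$ for its feature vectors.

Let $s$ be as stated in models (a) and (b), and let $s=0$ otherwise. Put $A=sI+SK$. The range of $S$ is $\mathbb R^n$, since every cell contains its own host instance.

**Step 1: Additive structure.** The midpoints of feature $j$ cut $[0,1]$ into $n$ *slots*, one for each host instance. Grouping the trees by their feature gives

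$$
K(x,q)=\sum_{j=1}^dK^{(j)}(x_j,q),
$$

where $K^{(j)}(\cdot,q)$ is constant on slots.

The matrix $(K^{(j)}(z_{pj},q))_{p,q}$ is positive definite. Indeed, its quadratic form at $v$ is a positive combination of the squared sums of $v$ over leaves. If the form vanishes, then all prefix sums of $v$ in the order of feature $j$ vanish. Consequently $K$ is injective, and by Lemma 1 it suffices to show that $\det A\le0$ for enough hosts.

Fix a grid of equal cubes such that the cubes not contained in a single bucket have total volume at most $\delta$. With probability $1-o(1)$, the following hold, and we assume them from now on.

- Each bucket $\beta$ contains $(1+o(1))\,n\operatorname{vol}\beta$ host instances.
- Each cube contains at most twice its expected number of host instances.
- Each slot has length at most $n^{-1/2}$.

Given the host's features and $\pi$, the remote members of the cell of $q$ are independent and uniform on the bucket of $z_q$. They are also independent across cells. Writing $\mathbf e_q$ for the unit vector, row $q$ of $A$ is

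$$
a_q=o_q+\sum_{i\text{ remote in cell }q}K(x_i,\cdot),\qquad o_q=s\,\mathbf e_q^\top+K(z_q,\cdot).
$$

**Step 2: Twins.** Pair the host instances into twins, by a rule that depends only on their buckets and on $H$. Cell sizes sum to $N$, so they take at most $\sqrt{2N}$ distinct values. We can therefore pair all but $o(n)$ instances.

Choose $q$ uniformly among the paired instances. Its twin $q^*$ is then uniform as well. Let $\beta$ be their bucket and put $c=o_q-o_{q^*}$.

Given the host's features, each cell has a binomial number of remote members, with mean $M-1+o(1)$. By Chebyshev's inequality,

$$
M/2\le H_q-1\quad\text{and}\quad H_q\le2M\tag{2}
$$

hold except with probability $O(1/M)+o(1)$.

**Step 3: Most host instances take typical values.** Let $b$ be an independent standard Gaussian vector. When $A$ is invertible, put $v=A^{-1}b$ and

$$
F(x)=\sum_pv_pK(x,p)=\sum_{j=1}^dF_j(x_j).
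$$

This function does not depend on $q$.

By Step 1, $F_1$ almost surely takes distinct values on the $n$ slots. Each level set of $F$ therefore has volume at most $n^{-1/2}$. For each bucket $\beta$, let $J_\beta$ be a shortest closed interval that contains $F(x)$ for at least a $1-\delta^2$ fraction of $x\in\beta$. Its length $\ell_\beta$ is positive for large $n$.

For each feature $j$ and each grid interval $V\subset[0,1]$, let $J_{j,V}$ be a shortest closed interval that contains $F_j(t)$ for at least a $1-\delta$ fraction of $t\in V$. Call a slot *good* if it lies in the interior of some $V$ and the value of $F_j$ on it lies in $J_{j,V}$.

Apart from $o(n)$ slots at grid points, the other slots of feature $j$ have total length at most $\delta$. At most $\sqrt\delta\,n$ of them have length at least $\sqrt\delta/n$. The expected number of all slots shorter than $\sqrt\delta/n$ is at most $2\sqrt\delta\,n$, because a uniform spacing is shorter than $t$ with probability at most $nt$.

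Call a cube *good* if it lies in one bucket $\beta$ and $F\in J_\beta$ on at least a $1-\delta$ fraction of it. By Markov's inequality, the other cubes have total volume at most $2\delta$. They contain at most $4\delta n$ host instances.

Call a host instance *good* if its cube, its $d$ slots and the two neighbors of its slot in feature 1 are all good. By the counts above, the probability that $A$ is invertible and $q$ or $q^*$ is not good is $O(d\sqrt\delta)+o(1)$.

Let $z$ be a good instance in the cube $V_1\times\dots\times V_d\subset\beta$. By Fubini's theorem, some line in direction $j$ has $F\in J_\beta$ on at least a $1-\delta$ fraction of its part inside the cube. Hence $|J_{j,V_j}|\le\ell_\beta$ for every $j$.

Since $(d+1)\delta<1$, some $x$ in the cube has $F(x)\in J_\beta$ and $F_j(x_j)\in J_{j,V_j}$ for all $j$. It follows that $|F(z)-F(x)|\le d\ell_\beta$. For good twins we obtain

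$$
|F(z_q)-F(z_{q^*})|\le(2d+1)\ell_\beta.\tag{3}
$$

Moreover, the jumps of $F_1$ at both ends of their slots have size at most $\ell_\beta$.

**Step 4: The shift $s$.** We claim that good twins satisfying (2) have

$$
|cv|\le|F(z_q)-F(z_{q^*})|+s\,|v_q-v_{q^*}|\le6d\,\ell_\beta.\tag{4}
$$

For $s=0$, this follows from (3).

In model (b), $F(z_q)=v_q/H_q$. Also $H_q=H_{q^*}$ and $sH_q\le1$. So the second term is at most the first.

In model (a), order the host instances by feature 1. Let $\bar v_i$ and $\bar H_i$ be the prefix sums of $v$ and $H$. The jump $\Delta_i$ of $F_1$ at the $i$-th midpoint satisfies

$$
d(n-1)\Delta_i=\frac{\bar v_n-\bar v_i}{N-\bar H_i+\lambda}-\frac{\bar v_i}{\bar H_i+\lambda}.
$$

Solving for $\bar v_i$ gives

$$
\bar v_i=\bar v_n\frac{\bar H_i+\lambda}{N+2\lambda}-\theta_i\Delta_i,\qquad0\le\theta_i\le\frac{dn(N+2\lambda)}4=\frac1{4s}.
$$

For $1<i<n$, it follows that

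$$
v_i=\frac{\bar v_nH_i}{N+2\lambda}-\theta_i\Delta_i+\theta_{i-1}\Delta_{i-1}.
$$

Good instances are neither first nor last. The first term is the same for both twins, so $s|v_q-v_{q^*}|\le\ell_\beta$. This proves (4).

**Step 5: Resampling.** Let $\mathcal F$ be generated by the host's features, $\pi$, $q$, $b$, and the features of all remote instances outside the cell of $q$. A fresh copy $a'_q$ is obtained by redrawing the remote members of that cell uniformly in $\beta$.

Condition on everything except the redrawn points. Then $(a'_q-a_q)v$ is a constant plus a sum of $H_q-1$ independent copies of $F(X)$, with $X$ uniform on $\beta$. By the minimality of $J_\beta$, we have $Q(F(X),\ell_\beta/2)<1-\delta^2$.

When (2) and (4) hold, inequality (1) bounds the conditional probability of $|(a'_q-a_q)v|\le4|cv|$ by

$$
O\!\left(\frac d{\delta\sqrt M}\right)=O(d\sqrt\delta).
$$

So Lemma 2 applies to row $q$ with $\rho=O(d\sqrt\delta)+o(1)$. By symmetry, it also applies to row $q^*$.

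**Step 6: Swapping.** Let $A^*$ be the matrix after the swap. The function $K$ is unchanged, and rows $q$ and $q^*$ become $a_{q^*}+c$ and $a_q-c$. View the determinant as an alternating form $\Phi$ in these two rows. Then

$$
\det A^*=\Phi(a_{q^*}+c,\ a_q-c)=-\det A+\Phi(c,a_{q^*})-\Phi(a_q,c).
$$

If $\det A$ and $\det A^*$ are both positive, one of the last two terms has modulus at least $\frac12\det A$. By Step 5, this has probability at most $2\sqrt{2\rho}$.

Let $\mathcal X$ denote all feature vectors. Given $\mathcal X$, the swap is a measure-preserving involution of $(\pi,q)$. Hence

$$
2\Pr(\det A>0\mid\mathcal X)\le1+\Pr(\det A>0,\ \det A^*>0\mid\mathcal X).
$$

Write $p_m(\mathcal X)$ for the probability that $\det A>0$ for host $m$, given $\mathcal X$. We have shown that

$$
\mathbb E\,(p_m-\tfrac12)_+\le\sqrt{2\rho}+o(1).
$$

Take $\delta$ to be a small constant multiple of $\epsilon^8/d^2$. For large $n$, the right side is then at most $\epsilon^2/4$. By Markov's inequality, the average of the $p_m$ exceeds $(1+\epsilon)/2$ with probability at most $\epsilon/2$.

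Given $\mathcal X$, different hosts break ties independently. By Chebyshev's inequality, the fraction of hosts with $\det A>0$ exceeds the average of the $p_m$ by more than $\epsilon/2$ with probability at most $1/(M\epsilon^2)\le\epsilon/2$. Lemma 1 applies to all remaining hosts. This proves the theorem with $M_0=\lceil\delta^{-3}\rceil$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

Let $S$ be the $N\times N$ matrix obtained by stacking $S_1,\dots,S_M$, and let $W=\operatorname{range}S$. By assumption, $S$ is block diagonal with respect to the buckets.

Let $\mathcal I$ be the set of instances in the distinguished bucket, and let $S_{\mathcal I}$ be its block. Then $Mk\le|\mathcal I|\le2Mk$. We fix a large integer $C$, take $M$ large in terms of $C$, and let $k\to\infty$. Constants in $O(\cdot)$ are absolute.

**Lemma 3.** *With probability $1-o(1)$, both of the following hold.*

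1. *For every $T\subset\mathcal I$ with $|T|=Ck$, all but $Mk/C$ cells of the bucket have at least $C/8$ remote members in $T$.*
2. *Any $4Ck$ columns of $S_{\mathcal I}$ are linearly independent.*

*Proof.* For part 1, fix $T$. The number of remote members of a cell in $T$ is binomial with mean at least $(Ck-2k)/(2k)\ge C/4$. By the Chernoff bound, the expected number of exceptional cells is at most $2Mke^{-C/32}\le Mk/(2C)$.

This number depends on at most $CkM$ independent choices, and each choice changes it by at most 1. McDiarmid's inequality bounds the failure probability by $\exp(-Mk/(2C^3))$. There are at most $M^{Ck}$ sets $T$, so the union bound suffices for large $M$.

For part 2, it suffices to show that every nonempty $T\subset\mathcal I$ of size $t\le4Ck$ meets some cell in exactly one instance. Say that a party *fails* if none of its cells does so. Parties fail independently.

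Suppose first that $t\le k/16$. Place the members of $T$ into a party's cells one at a time, starting with the party's own instances. If the party fails, at most $t/2$ cells are occupied, so at least $t/2$ members enter an already occupied cell. Each does so with conditional probability at most $t/k$. The party therefore fails with probability at most $2^t(t/k)^{t/2}$. The union bound over these sets is at most

$$
\sum_{t\le k/16}\Big(\frac{2eMk}t\Big)^t\Big(\frac{4t}k\Big)^{Mt/2}=\sum_{t\le k/16}\Big[8eM\Big(\frac{4t}k\Big)^{M/2-1}\Big]^t.
$$

For large $M$, each bracket is at most $1/2$, and it tends to zero for fixed $t$. So the sum is $o(1)$.

Now suppose that $k/16<t\le4Ck$. At least $M/2$ parties own at most $2t/M\le\min(t/2,k/2)$ members of $T$. Such a party has at least $k/2$ cells whose host instance is outside $T$. Each of these cells meets $T$ exactly once with probability at least

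$$
\frac k{32}\cdot\frac1{2k}\Big(1-\frac1k\Big)^{4Ck}\ge\frac{e^{-8C}}{64}.
$$

By McDiarmid's inequality, the party fails with probability at most $e^{-\kappa k}$, where $\kappa>0$ depends only on $C$. The union bound is at most $M^{4Ck}e^{-\kappa kM/2}$, which is $o(1)$ for large $M$. ∎

**Proof of Theorem 2.**

**Step 1: One pass.** Let $\alpha_m$ be the mean weighted gradient that party $m$ receives during a pass starting from $\bar g$. Then

$$
\alpha_m=S_m\bar g-\eta\sum_{l<m}S_mK_l\alpha_l.
$$

Let $\Lambda$ have blocks $S_mK_l$ for $l<m$ and zero blocks elsewhere. Put $\Gamma=(I+\eta\Lambda)^{-1}$, which has determinant 1. One pass multiplies $\bar g$ by $I-\eta\mathcal K\Gamma S$. Define

$$
\Theta=\det\big(S\mathcal K\Gamma|_W\big).
$$

If $\mathcal K$ is invertible and $\Theta\le0$, Lemma 1 gives divergence at the ends of the passes. Each tree acts by a bounded linear map, so the same holds at all times. It remains to show that $\Pr(\Theta>0)\le1/2+\epsilon$.

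**Step 2: Twins.** Pair each party's instances in $\mathcal I$ into twins, by a rule that depends only on the cell sizes. As in Appendix B, only $o(k)$ instances stay unpaired. Choose $q$ uniformly among the paired instances, and let $q^*$ be its twin.

Let $U$ be the set of remote members of their two cells, with $|U|=2h$. Let $\gamma\in\mathbb R^N$ be an independent standard Gaussian vector. Let $\mathcal F$ record $\gamma$, $q$, and all the proxies except for the division of $U$ between the two cells. Given $\mathcal F$, this division is uniform among the divisions into equal halves, and $\mathcal K$ is fixed.

Put $u=\mathbf e_q-\mathbf e_{q^*}$. Let $a$ be row $q$ of $S$ minus row $q^*$, and let $a'$ be the same difference for a fresh division of $U$. Then

$$
S=S_0+\tfrac12ua,
$$

where $S_0$ has both rows replaced by their average and is $\mathcal F$-measurable. The swap replaces $a$ by $2u^\top-a$.

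**Step 3: Anti-concentration.** Call $F\in\mathbb R^N$ *spread* if, for every real number, at least $2Ck$ of its coordinates in $\mathcal I$ differ from that number. Assume the conclusions of Lemma 3. Let $F$ be spread and determined by the proxies and $\gamma$, and let $\tau$ be any number determined by the proxies, $\gamma$ and $q$. We claim that, over the choice of $q$ and $a'$,

$$
\Pr\big(|a'F-\tau|\le4|u^\top F|\big)=O(C^{-1/2}).\tag{5}
$$

Let $t_0$ and $t_1$ be the $Ck$-th smallest and the $Ck$-th largest coordinates of $F$ in $\mathcal I$. Since $F$ is spread, $\ell=t_1-t_0>0$. Except with probability $O(C/M+1/C)$, two things hold.

- Both $F_q$ and $F_{q^*}$ lie in $[t_0,t_1]$, so $|u^\top F|\le\ell$.
- By part 1 of Lemma 3, $U$ contains $j=\lceil C/8\rceil$ instances with $F\le t_0$ and $j$ instances with $F\ge t_1$.

Form $j$ couples, each with one low and one high instance. The fresh division separates a given couple with probability $h/(2h-1)>1/2$. For two couples, these events have covariance $1/((2h-1)(2h-3))$, and $j\le h$. By Chebyshev's inequality, at least $j/4$ couples are separated, except with probability $O(1/j)$.

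Condition on the set of separated couples and on the placement of all other instances. Then $a'F$ is a constant plus at least $j/4$ independent random signs, with coefficients of modulus at least $\ell$. Inequality (1) now gives (5).

**Step 4: The range of $S$.** Put $W_0=\operatorname{range}S_0\oplus\operatorname{span}u$. This space is $\mathcal F$-measurable and contains $W$. If $a$ is not in the row space of $S_0$, then some $x$ has $S_0x=0$ and $ax=2$. In that case $u\in W$, and hence $W=W_0$.

The rows of $S_{\mathcal I}$ belonging to any one party sum to the all-ones vector. Hence $\dim\ker S_{\mathcal I}\ge M-1\ge2$. Under Lemma 3, this kernel contains a spread vector. Otherwise, two independent kernel vectors would each be constant outside fewer than $2Ck$ coordinates. Some nonzero combination of them would then have fewer than $4Ck$ nonzero coordinates, contrary to part 2.

Choose such a vector $F$ as a function of the proxies, and extend it by zero. Then $S_0F=0$. If $a'$ lies in the row space of $S_0$, we must have $a'F=0$. By (5), and because $a$ and $a'$ have the same conditional law,

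$$
\Pr(W\ne W_0)=O(C^{-1/2})+o(1).\tag{6}
$$

**Step 5: A matrix with one random row.** Redividing $U$ changes $I+\eta\Lambda$ by a matrix whose range lies in $\operatorname{span}u\subset W_0$. Therefore the space

$$
Y=\{\alpha:(I+\eta\Lambda)\alpha\in W_0\}
$$

is $\mathcal F$-measurable, and so is the induced map $\mathbb R^N/Y\to\mathbb R^N/W_0$. Since $\det(I+\eta\Lambda)=1$, the determinant of the restriction $Y\to W_0$, taken in $\mathcal F$-measurable bases, is $\mathcal F$-measurable too.

Choose a basis of $W_0$ consisting of $u/2$ and a basis of $\operatorname{range}S_0$. Choose a basis of $Y$ that makes the determinant of this restriction equal to 1. Let $A$ be the matrix of $S\mathcal K:Y\to W_0$ in these bases. Then $\det A=\Theta$ whenever $W=W_0$.

One row of $A$ is the functional $a\mathcal K$, and the others are $\mathcal F$-measurable. Let $c$ be the functional $u^\top\mathcal K$ on $Y$. After the swap, the determinant is

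$$
\det A^*=2\det A[c]-\det A.\tag{7}
$$

Let $b$ be the orthogonal projection of $\gamma$ onto $W_0$. If $A$ is invertible, then $W=W_0$ and $\Theta\ne0$. In that case $v=A^{-1}b$ satisfies $\mathcal Kv=F$, where

$$
F=\mathcal K\Gamma\,(S\mathcal K\Gamma|_W)^{-1}P_W\gamma
$$

and $P_W$ is the orthogonal projection onto $W$. This vector is defined whenever $\Theta\ne0$, and it does not depend on $q$.

Under Lemma 3, $F$ is almost surely spread. Indeed, $SF=P_W\gamma$, so $S_{\mathcal I}(F|_{\mathcal I})$ is a nondegenerate Gaussian vector in a space of dimension at least $4Ck$. The restrictions to $\mathcal I$ of the vectors that are not spread form a finite union of subspaces of dimension at most $2Ck$.

By (5) with $\tau=aF$, Lemma 2 applies with $\rho=O(C^{-1/2})+o(1)$.

**Step 6: Conclusion.** Let $\Theta^*$ be the value of $\Theta$ after the swap, and suppose that both are positive. Either $W\ne W_0$ before or after the swap, or (7) gives $0<\det A\le2|\det A[c]|$. By (6) and Lemma 2, this has probability $O(C^{-1/4})+o(1)$.

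The swap preserves the distribution of the proxies. Hence

$$
2\Pr(\Theta>0)\le1+O(C^{-1/4})+o(1).
$$

Taking $C$ large proves the theorem. None of the estimates depends on $\eta$, $\lambda$ or the trees. ∎

**Proof of Corollary 1.** With probability $1-o(1)$, every bucket contains instances of all parties, and a fixed bucket $\beta$ satisfies the assumption of Theorem 2 with $k=\lfloor\frac34n\operatorname{vol}\beta\rfloor$. Almost surely, the first coordinates of all instances are distinct.

Fix such features and any proxies. The entries of $\mathcal K$ are rational functions of $\lambda$. As $\lambda\to\infty$, the matrix $\lambda\mathcal K$ tends to the matrix with entries $\Pr(x_i\text{ and }x_q\text{ share a leaf})$.

This limit is positive definite. If its quadratic form vanishes at $v$, then almost surely $v$ sums to zero on every leaf, and hence on both children of the root. All prefix sums of $v$ along feature 1 then vanish, so $v=0$.

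Thus $\mathcal K$ is singular for only finitely many $\lambda>0$. By Fubini's theorem, for almost every $\lambda$ it is almost surely invertible. Apply Theorem 2 with $\epsilon/2$. ∎

## Appendix D: Proof of Theorem 3

Let bucket $\beta$ contain $k_\beta$ host instances and $N_\beta$ remote instances. Its host instances all have $H_q=H_\beta=1+N_\beta/k_\beta$, which tends to $M$ in probability.

Let $w_q$ be the mean of $G_q/H_q$, and let $q_j(x)$ be the host instance whose slot in feature $j$ contains $x_j$. One tree changes the mean model by $-\eta F_w$, where

$$
F_w(x)=\frac1d\sum_{j=1}^dw_{q_j(x)}.
$$

It therefore maps $w$ to $(I-\eta B)w$, where for $q$ in bucket $\beta$,

$$
(Bw)_q=\frac1{H_\beta}\Big(w_q+\frac1{k_\beta}\sum_{i\text{ remote in }\beta}F_w(x_i)\Big).
$$

The vectors that are constant on buckets form an invariant subspace, whose dimension is the number of buckets. On the quotient, the eigenvalues of $B$ are among the numbers $1/H_\beta$.

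To treat the subspace, let $p_{\beta j}(t)$ be the volume of the section $\beta\cap\{x_j=t\}$. This function is piecewise continuous. Given the $j$-th coordinates of the host instances, their buckets are independent, with probabilities $p_{\beta j}(z_{qj})$. The longest slot has length $o(1)$ with probability $1-o(1)$. Chebyshev's inequality and convergence of Riemann sums therefore give

$$
\operatorname{vol}\{x\in\beta:z_{q_j(x)}\in\beta'\}\longrightarrow\int_0^1p_{\beta j}\,p_{\beta'j}
$$

in probability. By the law of large numbers for the remote instances, the restriction of $B$ to the subspace tends in probability to

$$
\frac{I+(M-1)T}M,\qquad T_{\beta\beta'}=\frac1{d\operatorname{vol}\beta}\sum_{j=1}^d\int_0^1p_{\beta j}\,p_{\beta'j}.
$$

The matrix $T$ is stochastic and is similar to a positive semidefinite matrix. Its eigenvalues therefore lie in $[0,1]$.

With probability $1-o(1)$, every eigenvalue of $B$ thus lies within $1/(2M)$ of the interval $[1/M,1]$. For $\eta\in(0,1]$, the spectral radius of $I-\eta B$ is then at most $1-\eta/(2M)$. Hence $w$ tends to zero geometrically, and so do the increments of the mean model. ∎
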